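# A Short Convergence Proof and a Corrected LMI Condition for Distributed Optimization over Delaying Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper revisits Rahimi's convergence theorem for a continuous-time distributed optimization algorithm with delayed neighbor states. The local costs are strongly convex with Lipschitz gradients, the digraph is strongly connected and weight-balanced, and all links share one bounded delay whose derivative is bounded by a constant below one. The theorem's linear matrix inequality (LMI) is printed with a gain $\gamma$ where its derivation has a multiplier $\delta$. With $\gamma$ the theorem is false, as a two-agent example shows. With $\delta$ it is true and has a three-line proof, because the LMI is never feasible. A corrected LMI for the same algorithm is therefore given, and is shown to imply convergence by integrating a single inequality. It is feasible for every such network once the consensus gain is large enough and the delay is below an explicit bound.**

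**Keywords:** Distributed optimization; Communication delay; Linear matrix inequality; Multi-agent systems.

## I. Introduction

In distributed optimization, networked agents minimize a sum of private costs by exchanging states with their neighbors. These states arrive late, so one needs to know how much delay an algorithm tolerates.

Kia, Cortés and Martínez [2] proved convergence of a delay-free proportional-integral algorithm on weight-balanced digraphs, under a condition on the gains. Yang, Liu and Wang [3] gave LMI conditions for a delayed continuous-time algorithm. Hatanaka et al. [4] handled constant delays by passivity and a scattering transformation. Li, Antsaklis and Lin [5] recently analyzed a delay-free primal-dual flow through dissipativity. Building on [3], Rahimi [1] let each agent evaluate its gradient at a weighted sum of its own state and its neighbors' delayed states. The main result, [1, Theorem 3.2], asserts that a certain LMI implies convergence. The only earlier proof known to us is the Lyapunov–Krasovskii calculation in [1].

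Under the assumptions of Section II, the contributions of this paper are as follows:

(1) The theorem of [1], with the coefficient derived in its own appendix, is proved in full by evaluating the LMI at one vector (Theorem 3.2). The proof shows that the theorem holds vacuously. With the coefficient as printed, the theorem is false and cannot be proved (Example 1).

(2) The intended conclusion is obtained from a corrected LMI (Theorem 3.3). The short proof needs no change of basis, block expansion, reciprocal convexity lemma or Lyapunov–Krasovskii theorem.

(3) The corrected LMI is shown to be feasible for large consensus gain and explicitly bounded delay (Corollary 4.1).

The tools in (2) have known sources. Treating delay terms through integral inequalities is the input-output method of [6]–[8]. Inequality (11) below is the combination of Jensen's inequality with the lemma of Park, Ko and Jeong [9], derived here from the triangle inequality. The quadratic function used in (3) is adapted from [2].

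Section II states the problem and Section III the theorems. Section IV compares the two LMIs and gives the delay bound. Section V contains two examples, and Section VI concludes. The theorems and the corollary are proved in the appendix.

## II. Problem Statement and Preliminaries

Consider $\Lambda\ge2$ agents on a strongly connected, weight-balanced digraph with Laplacian $L$, so that $L\mathbf 1=0$ and $\mathbf 1^TL=0$. Agent $i$ has a differentiable cost $f_i:\mathbb R^n\to\mathbb R$ that is $m_i$-strongly convex and has an $l_i$-Lipschitz gradient. Put $m=\min_i m_i$ and $l=\max_i l_i$, so that $0<m\le l$. Let $x^*$ be the minimizer of $\sum_i f_i$.

Matrices of order $\Lambda$ act on $\mathcal E=\mathbb R^{\Lambda n}$ through their Kronecker product with $I_n$. The algorithm of [1] is

$$
\begin{aligned}
\dot z(t)&=\gamma Lx(t-d(t)),\\
\dot x(t)&=-\alpha\nabla F\big(W_ax(t)+W_nx(t-d(t))\big)-z(t)-\beta Lx(t-d(t)).
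\end{aligned}\tag{1}
$$

Here $\alpha,\beta,\gamma>0$, and $\nabla F(x)$ stacks the vectors $\nabla f_i(x_i)$. The matrix $W_a$ is diagonal, $W_n$ is supported on the edges, and $(W_a+W_n)\mathbf 1=\mathbf 1$. The weights may be negative.

The delay is continuous and satisfies $0\le d(t)\le\bar d$. Unless stated otherwise, it is also differentiable with

$$\dot d(t)\le\varpi<1.\tag{2}$$

The initial history of $x$ is continuous, and $z(0)$ lies in
$$\mathcal Z=\Big\{z\in\mathcal E:\sum_i z_i=0\Big\}.$$
The right side of (1) is globally Lipschitz, so solutions exist and are continuously differentiable for all $t\ge0$.

For $Q\ge0$, write $|u|_Q=(u^TQu)^{1/2}$. Two textbook facts are used.

**Lemma 1** ([10, Section 2.1]). If $h=\nabla F(x+y)-\nabla F(x)$, then $y^Th\ge m|y|^2$ and $l\,y^Th\ge|h|^2$.

**Lemma 2** (Schur complement). If $A$ is symmetric, $C<0$ and $N>0$, then $\begin{bmatrix}A-tN&B\\B^T&C\end{bmatrix}<0$ for all sufficiently large $t$.

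## III. Main Results

### A. Optimality Analysis

Set $\mathbf x^*=\mathbf 1\otimes x^*$ and $\mathbf z^*=-\alpha\nabla F(\mathbf x^*)$. Along a solution, define
$$e=x-\mathbf x^*,\qquad \zeta=z-\mathbf z^*,\qquad e_d=e(t-d(t)),\qquad e_{\bar d}=e(t-\bar d).$$
The following standard fact (cf. [1], [2]) reduces the problem to showing that $(e,\zeta)\to0$.

**Theorem 3.1:** For all $t\ge0$ we have $\zeta(t)\in\mathcal Z$ and

$$\dot e=-\alpha h-\zeta-\beta Le_d,\qquad \dot\zeta=\gamma Le_d,\tag{3}$$

where $h=\nabla F(\mathbf x^*+y)-\nabla F(\mathbf x^*)$ and $y=W_ae+W_ne_d$.

*Proof.* See the appendix.

### B. Convergence Analysis

We first restate the condition of [1]. Let $a\ne0$ be a diagonal entry of $W_a$; the derivation in [1] takes $W_a=aI$. Let $J$ represent $L$ on $\mathbf 1^\perp$ in an orthonormal basis. Partition
$$W_a^TW_n=[z_{ij}],\qquad W_n^TW_n=[g_{ij}],\qquad W_n^T=[k_{ij}]$$
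into blocks of orders $1$ and $\Lambda-1$.

The unknowns are matrices $S,P_2,P_4$, positive definite matrices $Q_1,Q_2,Q_3,P_3$, and positive scalars $\delta,p_{11},p_{22}$. Put
$$q=\alpha p_{11}/a,\qquad c=2m(\sigma l-q),$$
where $\sigma$ is specified below. The conditions are

$$
\begin{bmatrix}Q_2&S\\ *&Q_2\end{bmatrix}>0,\qquad
\begin{bmatrix}p_{11}&P_4&0\\ *&p_{22}I&P_2\\ *&*&P_3\end{bmatrix}>0,\qquad \Pi<0,\tag{4}
$$

where

$$
\Pi=\begin{bmatrix}
ca^2&0&-P_4&\frac c2z_{11}&\frac c2z_{12}&0&-\alpha P_4&0&0\\
*&\Pi_{22}&-p_{22}I&\frac c2z_{21}&\Pi_{25}&S&\Pi_{27}&-\alpha P_4^T&0\\
*&*&\Pi_{33}&0&\Pi_{35}&0&-\alpha P_2&0&-\bar dQ_2\\
*&*&*&cg_{11}&\frac c2z_{12}&0&qk_{12}&qk_{11}&0\\
*&*&*&*&\Pi_{55}&Q_2-S&qk_{22}&qk_{21}&-\bar d\beta Q_2J\\
*&*&*&*&*&-Q_1-Q_2&0&0&0\\
*&*&*&*&*&*&-\delta I&0&-\bar d\alpha Q_2\\
*&*&*&*&*&*&*&-\delta&0\\
*&*&*&*&*&*&*&*&-Q_2
\end{bmatrix}
$$

and

$$
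\begin{aligned}
\Pi_{22}&=Q_1-Q_2+Q_3+ca^2I,&
\Pi_{25}&=(\gamma P_2-\beta p_{22}I)J+Q_2-S+\tfrac c2z_{22},\\
\Pi_{27}&=\alpha(p_{11}-p_{22})I,&
\Pi_{33}&=-P_2-P_2^T,\\
\Pi_{35}&=(\gamma P_3-\beta P_2)J,&
\Pi_{55}&=-(1-\varpi)Q_3-2Q_2+S+S^T+cg_{22}.
\end{aligned}
$$

Blocks 1, 4 and 8 have order one, as the vector in [1, (39)] requires. We have identified the symbols $\rho_{ii}$ and $p_{ii}$ of [1], and placed its listed entry $\Pi_{66}$ on the diagonal.

The statement in [1] has $\sigma=\gamma$, whereas its derivation [1, (33)] gives $\sigma=\delta$. Example 1 refutes the first version. The second is the following theorem.

**Theorem 3.2:** Let $\sigma=\delta$. If (4) is feasible, then every solution of (1) satisfies $x_i(t)\to x^*$ for all $i$. In fact, (4) is infeasible for every choice of the data.

*Proof.* See the appendix.

A usable theorem therefore needs a different LMI. Treat
$$\xi=(e,\zeta,e_d,e_{\bar d},h)\in\mathcal E\times\mathcal Z\times\mathcal E^3$$
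as a free vector, and put

$$X=(e,\zeta),\quad y=W_ae+W_ne_d,\quad v=-\alpha h-\zeta-\beta Le_d,\quad Y=(v,\gamma Le_d).$$

With $M=\begin{bmatrix}Q_2&S\\S^T&Q_2\end{bmatrix}$, define the quadratic forms

$$
\begin{aligned}
B_1&=|e|_{Q_1}^2-|e_{\bar d}|_{Q_1}^2,\\
B_2&=\bar d^{\,2}|v|_{Q_2}^2-|(e-e_d,\;e_d-e_{\bar d})|_M^2,\\
B_3&=|e|_{Q_3}^2-(1-\varpi)|e_d|_{Q_3}^2,\\
\Psi&=2X^TPY+B_1+B_2+B_3+\delta_1(y^Th-m|y|^2)+\delta_2(l\,y^Th-|h|^2).
\end{aligned}
$$

The matrices $Q_1,Q_2,Q_3,S$ now act on all of $\mathcal E$.

**Theorem 3.3:** Suppose there exist $P>0$ on $\mathcal E\times\mathcal Z$, matrices $Q_1,Q_3,M\ge0$, and scalars $\delta_1,\delta_2\ge0$ and $\varepsilon>0$ such that

$$\Psi(\xi)\le-\varepsilon|X|^2\quad\text{for all }\xi.\tag{5}$$

Then every solution of (1) satisfies $x(t)\to\mathbf x^*$ and $z(t)\to\mathbf z^*$. If $Q_3=0$, assumption (2) is not needed.

*Proof.* See the appendix.

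Condition (5) is an LMI, since $\Psi$ is linear in the unknowns. It holds for some $\varepsilon>0$ whenever $\Psi$ is negative definite.

## IV. Benefit and Application of the Corrected Condition

**BENEFIT:** Condition (5) retains everything that the method of [1] can certify. Take $P$ as in [1], and let $Q_1,Q_2,Q_3,S$ act only on the component of $e$ in $\mathcal Z$. Differentiating the functional [1, (20)–(22)] and applying [1, (41)] then gives exactly the bound $2X^TPY+B_1+B_2+B_3$. The last two terms of $\Psi$ allow any nonnegative combination of the gradient inequalities used there. Hence any certificate correctly derived from these ingredients is an instance of (5).

Extending the matrices to all of $\mathcal E$ is essential. Suppose that $W_a=aI$ with $a\ne1$, and that $Q_1,Q_2,Q_3,S,S^T$ annihilate a consensus vector $u=\mathbf 1\otimes u_0\ne0$. At
$$\xi=\big((1-a)u,\;0,\;-au,\;-au,\;0\big)$$
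we have $y=0$, $Y=0$ and $\Psi=0$, although $X\ne0$. So for such weights, which include those in the examples of [1], redoing the algebra with the same functional cannot make the LMI feasible.

**APPLICATION:** The corrected condition gives a delay bound in closed form. Let $\lambda>0$ be the smallest nonzero eigenvalue of $(L+L^T)/2$. Using spectral norms, put

$$\kappa=\gamma/\beta,\quad \ell=\alpha l,\quad \theta=\kappa+\ell,\quad b=\beta\|L\|,\quad \nu=\|W_n\|,\quad \omega=\|I-W_a-W_n\|.$$

**Corollary 4.1:** Suppose that $\mu=\ell\beta\lambda-\theta^2(1+\omega^2)>0$, and set

$$K_1=\sqrt{4\theta^2\nu^2+\ell^2b^2/\mu},\qquad K_2=\sqrt{2+b^2/\mu},\qquad K=b+K_1K_2.$$

If $\bar d<1/K$, then (5) is feasible with $Q_3=0$. Consequently, (1) converges for every continuous delay with values in $[0,\bar d]$.

*Proof.* See the appendix.

With all other data fixed, $\mu>0$ holds for every sufficiently large $\beta$. The bound is not claimed to be sharp.

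## V. Examples

Both examples use two agents with $n=1$, $f_1(x)=f_2(x)=x^2/2$, $\alpha=2$, $\beta=1$, $\gamma=1/2$, and

$$L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad W_a=\tfrac12I,\qquad W_n=\tfrac12\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Thus $m=l=1$ and $x^*=0$. On states $x=(u,-u)$ and $z=(w,-w)$, system (1) reads

$$\dot w=u_d,\qquad \dot u=-u-u_d-w,\tag{6}$$

where $u_d=u(t-d(t))$.

**Example 1 (the printed theorem is false):** Let $d\equiv\bar d=\pi/2$ and $\varpi=0$. Then $u=\sin t$, $w=-\sin t$ solves (6), since $u_d=-\cos t$. This solution has $z(0)=0$ and does not converge.

Nevertheless, (4) is feasible with $\sigma=\gamma$. All blocks are scalars here, so no convention about their sizes is involved. Choose
$$S=P_4=0,\qquad Q_1=Q_3=P_2=1,\qquad Q_2=\tfrac12,\qquad p_{22}=P_3=2.$$
The first two inequalities in (4) hold for every $p_{11}>0$. The principal submatrix of $\Pi$ on the indices $3,6,9$ is

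$$\begin{bmatrix}-2&0&-\pi/4\\0&-3/2&0\\-\pi/4&0&-1/2\end{bmatrix}<0.$$

Outside rows and columns 7 and 8, the unknown $p_{11}$ enters only through $c=1-8p_{11}$. The terms of $\eta^T\Pi\eta$ that contain $c$ sum to

$$\frac c8\Big[\eta_1^2+(\eta_1+\eta_5)^2+(\eta_5+\eta_4)^2+(\eta_4+\eta_2)^2+\eta_2^2\Big].$$

The bracket is positive definite in $(\eta_1,\eta_2,\eta_4,\eta_5)$. By Lemma 2, a large $p_{11}$ makes the principal submatrix on $1,\dots,6,9$ negative definite. Fix such a $p_{11}$. Since $\sigma=\gamma$, the unknown $\delta$ occurs only in the diagonal entries 7 and 8. Lemma 2 now gives $\Pi<0$ for large $\delta$.

**Example 2 (the corrected theorem certifies every $\bar d<1$):** In the orthonormal basis $(1,\pm1)/\sqrt2$, write $e=(r,u)$, $e_d=(r_d,u_d)$ and $\zeta=(0,w)$, and put $s=u+w$. Choose

$$|X|_P^2=2r^2+u^2+\rho s^2,\qquad Q_2=I,\qquad Q_1=Q_3=S=0,\qquad \delta_1=\delta_2.$$

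The last two terms of $\Psi$ sum to $-\delta_1|h-y|^2$. On the subspace $h=y$ we have $v=(-r-r_d,\,-u_d-s)$, and

$$
\begin{aligned}
\Psi={}&-4r^2-u^2-(1-\bar d^{\,2})\big[(r+r_d)^2+u_d^2\big]-|e_d-e_{\bar d}|^2\\
&+2s(\bar d^{\,2}u_d-u)-(2\rho-\bar d^{\,2})s^2.
\end{aligned}
$$

Let $\bar d<1$. By Lemma 2, this form is negative definite for large $\rho$. A second use of Lemma 2, with $h-y$ as a coordinate, makes $\Psi$ negative definite on the whole space for large $\delta_1$. The network therefore converges for every continuous delay bounded by $\bar d<1$. By Example 1, no valid test can reach $\pi/2$.

## VI. Conclusions

The convergence theorem of [1] is false as printed. With the coefficient from its own derivation, it is true for the simple reason that its LMI is infeasible. Under the same assumptions on the costs, graph and delay, the corrected LMI (5) implies convergence by a short integration argument, and it is feasible for large consensus gain and small delay. The simulated delay margins reported in [1] are neither confirmed nor refuted here.

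## VII. Appendix

**Proof of Theorem 3.1.** Optimality of $x^*$ gives $\mathbf z^*\in\mathcal Z$. Since $\mathbf 1^TL=0$, the sum $\sum_i z_i$ is constant, so $\zeta(t)\in\mathcal Z$. Substituting $L\mathbf x^*=0$ and $(W_a+W_n)\mathbf x^*=\mathbf x^*$ into (1) gives (3). ∎

**Proof of Theorem 3.2.** Let $\eta$ have blocks $\eta_4=1$, $\eta_7=mk_{12}^T$ and $\eta_8=mk_{11}$, with all other blocks zero. By definition, $g_{11}=k_{11}^2+k_{12}k_{12}^T\ge0$. Since $c=2m(\delta l-q)$,

$$\eta^T\Pi\eta=g_{11}\,(c+2qm-\delta m^2)=g_{11}\,m\delta\,(2l-m)\ge0.\tag{7}$$

Thus $\Pi<0$ is impossible, which proves both assertions. ∎

**Proof of Theorem 3.3.** Evaluate $\xi$ along a solution for $t\ge\bar d$. By (3), $v=\dot e$ and $Y=\dot X$. By Lemma 1, the last two terms of $\Psi$ are nonnegative. Hence (5) gives

$$\frac{d}{dt}|X|_P^2+B_1+B_2+B_3\le-\varepsilon|X|^2.\tag{8}$$

Let $T\ge\bar d$. The substitutions $s=t-\bar d$ and $s=t-d(t)$ give, respectively,

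$$\int_{\bar d}^T|e_{\bar d}|_{Q_1}^2\,dt\le\int_0^T|e|_{Q_1}^2\,ds,\tag{9}$$

$$(1-\varpi)\int_{\bar d}^T|e_d|_{Q_3}^2\,dt\le\int_0^T|e|_{Q_3}^2\,ds.\tag{10}$$

Assumption (2) is used only in (10), which is trivial when $Q_3=0$.

The seminorm $|\cdot|_M$ satisfies $|(p,0)|_M=|(0,p)|_M=|p|_{Q_2}$. The triangle inequality therefore gives

$$|(e-e_d,\,e_d-e_{\bar d})|_M\le|e-e_d|_{Q_2}+|e_d-e_{\bar d}|_{Q_2}\le\int_{t-\bar d}^t|\dot e|_{Q_2}\,ds.$$

By Cauchy–Schwarz,

$$|(e-e_d,\,e_d-e_{\bar d})|_M^2\le\bar d\int_{t-\bar d}^t|\dot e|_{Q_2}^2\,ds.\tag{11}$$

The integral of the right side over $t\in[\bar d,T]$ is at most $\bar d^{\,2}\int_0^T|\dot e|_{Q_2}^2\,ds$. Integrating (8) over $[\bar d,T]$ and using (9)–(11) now yields

$$|X(T)|_P^2+\varepsilon\int_{\bar d}^T|X|^2\,dt\le|X(\bar d)|_P^2+\int_0^{\bar d}\Big(|e|_{Q_1+Q_3}^2+\bar d^{\,2}|\dot e|_{Q_2}^2\Big)ds.$$

The right side does not depend on $T$, so $X$ is bounded and square integrable. By (3) and $|h|\le l|y|$, the derivative $\dot X$ is also bounded. Thus $|X|^2$ is Lipschitz and integrable on $[0,\infty)$, and so it tends to zero. ∎

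**Proof of Corollary 4.1.** Choose $Q_1=Q_3=S=0$ and

$$|X|_P^2=\frac1{2\kappa}|\zeta+\kappa e|^2+\frac\ell2|e|^2,\qquad Q_2=\tau I,\qquad \tau=\frac{K_1K}{2K_2},\qquad \delta_2=\frac{\theta\alpha}{l}.$$

Write $H=\alpha h$ and $p=e-e_d$, and let $e_\perp$ be the orthogonal projection of $e$ onto $\mathcal Z$. Since $\gamma Le_d+\kappa v=-\kappa(H+\zeta)$,

$$2X^TPY=-(\zeta+\theta e)^T(H+\zeta)-\ell\beta\,e^TL(e-p).$$

Put $G=2X^TPY+\delta_2(l\,y^Th-|h|^2)$. The added term equals $\theta y^TH-(\theta/\ell)|H|^2$, and $\theta\ge\ell$. We also have
$$e-y=(I-W_a-W_n)e_\perp+W_np,\qquad e^T\zeta=e_\perp^T\zeta,\qquad e^TL=e_\perp^TL,\qquad e^TLe\ge\lambda|e_\perp|^2.$$
It follows that

$$
\begin{aligned}
G\le{}&-\tfrac12\big(|\zeta|^2+|H|^2+|\zeta+H|^2\big)-\ell\beta\lambda|e_\perp|^2\\
&+\theta|e_\perp|\big(|\zeta|+\omega|H|\big)+|p|\big(\theta\nu|H|+\ell b|e_\perp|\big).
\end{aligned}
$$

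Define $D\ge0$ by
$$D^2=\tfrac14|\zeta|^2+\tfrac14|H|^2+\tfrac12|\zeta+H|^2+\mu|e_\perp|^2.$$
Apply $st\le s^2+t^2/4$ to the products $\theta|e_\perp|\cdot|\zeta|$ and $\theta\omega|e_\perp|\cdot|H|$, and apply Cauchy–Schwarz to the last bracket. This gives the first inequality below; the second follows from Cauchy–Schwarz:

$$G\le-D^2+K_1D|p|,\qquad |v|\le|\zeta+H|+b|e_\perp|+b|p|\le K_2D+b|p|.$$

Let $N=\frac12D^2+\frac{K_1b}{2K_2}|p|^2$. Since $K_1D|p|\le\frac12D^2+\frac12K_1^2|p|^2$ and $\tau=\frac12K_1^2+\frac{K_1b}{2K_2}$, we have
$$G-\tau|p|^2\le-N.$$
Cauchy–Schwarz also gives
$$\tau|v|^2\le\tau K\Big(\frac{K_2}{K_1}D^2+b|p|^2\Big)=K^2N.$$
Therefore

$$\Psi\le-(1-\bar d^{\,2}K^2)N-\tau|e_d-e_{\bar d}|^2+\delta_1(y^Th-m|y|^2).$$

Finally, $y^Th-m|y|^2\le|h|^2/(2m)-m|y|^2/2$ and $N\ge\alpha^2|h|^2/8$. For small $\delta_1>0$ we obtain

$$\Psi\le-\tfrac12(1-\bar d^{\,2}K^2)N-\tau|e_d-e_{\bar d}|^2-\tfrac12\delta_1m|y|^2.$$

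The right side vanishes only if $\zeta=h=e_\perp=p=y=0$ and $e_d=e_{\bar d}$. In that case $e=y=0$, so $\xi=0$. Hence $\Psi$ is negative definite, and Theorem 3.3 applies. ∎

## References

[1] F. Rahimi, "A distributed optimization approach for multi-agent systems over delaying networks," *International Journal of Information & Communication Technology Research*, vol. 13, no. 4, pp. 18–27, 2021.

[2] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[3] S. Yang, Q. Liu, and J. Wang, "Distributed optimization based on a multiagent system in the presence of communication delays," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, vol. 47, no. 5, pp. 717–728, 2017.

[4] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Transactions on Automatic Control*, vol. 63, no. 12, pp. 4421–4428, 2018.

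[5] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196, 2026.

[6] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, vol. 42, no. 6, pp. 819–830, 1997.

[7] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, no. 8, pp. 1429–1434, 2004.

[8] E. Fridman and U. Shaked, "Input–output approach to stability and $L_2$-gain analysis of systems with time-varying delays," *Systems & Control Letters*, vol. 55, pp. 1041–1053, 2006.

[9] P. Park, J. W. Ko, and C. Jeong, "Reciprocally convex approach to stability of systems with time-varying delays," *Automatica*, vol. 47, no. 1, pp. 235–238, 2011.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
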